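# Second-Order Epi-derivatives of Moreau Envelopes from One Growth Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a quadratically minorized function on a Hilbert space, paraconvex around a point $x$. Penot showed that for small $r>0$ the Moreau envelope $e_rf$ is differentiable at $x$, and that regularization commutes with taking half the sequential weak lower second-order epi-derivative, the derivative of $f$ being taken at the proximal point of $x$. We give a short, self-contained proof in which both assertions follow from one quadratic growth inequality.

**Keywords** Epi-derivatives • Moreau envelope • Paraconvex functions • Quadratic growth • Variational analysis

## 1 Introduction

A nonsmooth function can be studied at second order either through generalized derivatives or through a smooth regularization. For the Moreau envelope the two approaches are linked by an exact formula. Do [4, Theorem 4.3] obtained it by duality for twice epi-differentiable convex functions. Penot [7, Proposition 2] proved it for quadratically minorized, locally paraconvex functions on a Hilbert space, with sequential weak lower limits and no epi-differentiability assumption. That result is the subject of this note; we leave aside the parts of [7] on graphical derivatives and coderivatives.

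In finite dimensions, related formulas for prox-regular functions appear in [9], [11, Exercise 13.45] and [6]. Guan and So [5, Proposition 5.4] treat stationary points of weakly convex functions without epi-differentiability. Phat and Rockafellar [8, Lemma 5.3] consider strict second subderivatives.

The proof in [7] imports the differentiability of the envelope from the convex theory. It then combines a general lemma on interchanging infima with weak lower epi-limits, an identity for difference quotients, and a computation of the lower epi-limit of a sum. The interchange lemma also needs a uniform coercivity property, which is not checked there.

We start instead from the quadratic growth of the function minimized in the definition of $e_rf(x)$. After one square is expanded, this inequality gives both the differentiability and all the compactness required. No interchange theorem and no regularity theory of Moreau envelopes is used. The proximal problem is solved only at $x$, so no continuity of the proximal map is needed either.

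The individual devices are not new. Identity (4) below is [7, Lemma 2], which extends [11, Lemma 13.39]. The translation of sequences and the extraction of a weak cluster point also occur in [7]. Controlling approximate minimizers by quadratic growth is standard in perturbation theory [2, Sect. 4.4]; compare the proximal analysis of infimal convolutions in [3, Sect. 1.5] and the calculus of marginal functions in [1]. Our contribution is to reduce the whole statement to a single estimate.

## 2 Weak Second-Order Epi-derivatives

Throughout, $X$ is a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$, identified with its dual, and $\rightharpoonup$ denotes weak convergence. For $g:X\to\overline{\mathbb R}$ finite at $y$, for $u,v\in X$ and $t>0$, set

$$\Delta_t^2g_{y,v}(u):=\frac{2}{t^2}\big[g(y+tu)-g(y)-t\langle v\mid u\rangle\big].$$

The *sequential weak lower second-order epi-derivative* of $g$, the weak form of the derivative introduced in [10], is

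$$g''(y,v,u):=\inf\Big\{\liminf_n\Delta_{t_n}^2g_{y,v}(u_n)\ :\ t_n\to0_+,\ u_n\rightharpoonup u\Big\}\in\overline{\mathbb R}.$$

For $r>0$, the *Moreau envelope* of any $g:X\to\overline{\mathbb R}$ is

$$(e_rg)(y):=\inf_{w\in X}\Big(g(w)+\frac1{2r}\|y-w\|^2\Big).$$

As in [7], a function $f$ is *paraconvex around* $x$ if it is lower semicontinuous, finite at $x$, and $f+(c/2)\|\cdot\|^2$ is convex on some ball centered at $x$ for some $c>0$. It is *quadratically minorized* if $f\ge b-a\|\cdot\|^2$ for some $a,b\in\mathbb R$.

We use only the following textbook facts. Weakly convergent sequences are bounded, and bounded sequences have weakly convergent subsequences. The norm is weakly lower semicontinuous. A proper lower semicontinuous convex function on a closed ball attains its minimum.

## 3 Regularization and Quadratic Growth

The following statement is [7, Proposition 2].

**Proposition 1.** *Let $f:X\to\overline{\mathbb R}$ be paraconvex around $x$ and quadratically minorized. There exists $\bar r>0$ such that the following assertions hold for every $r\in\,]0,\bar r[$.*

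*(a) The infimum defining $(e_rf)(x)$ is attained at a unique point $p$, and $v:=(x-p)/r$ is a proximal subgradient of $f$ at $p$.*

*(b) The function $e_rf$ is Fréchet differentiable at $x$, with gradient $v$.*

*(c) For all $u\in X$,*

$$\tfrac12(e_rf)''(x,v,u)=e_r\big(\tfrac12f''(p,v,\cdot)\big)(u).\tag{1}$$

By (a), $v\in\partial f(p)$ for the Fréchet, directional, limiting and Clarke subdifferentials. Since $p$ is a minimizer, the same holds for any abstract subdifferential that obeys Fermat's rule and the rule for adding a smooth quadratic function. The two sides of (1) may equal $-\infty$, and the proof covers this case.

Write $F:=f+\frac1{2r}\|x-\cdot\|^2$, so that $(e_rf)(x)=\inf F$. The hypotheses on $f$ enter only through the next lemma.

**Lemma 1.** *Under the assumptions of Proposition 1, for every sufficiently small $r>0$ there exist $\mu>0$ and $p\in X$, with $F(p)$ finite, such that*

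$$\forall w\in X\qquad F(w)\ge F(p)+\mu\|w-p\|^2.\tag{2}$$

*Proof.* Let $B$ be a closed ball centered at $x$, of positive radius, on which $g:=f+\frac c2\|\cdot-x\|^2$ is convex for all large $c$. By quadratic minorization, $(f(w)-f(x))/\|w-x\|^2$ is bounded below on $X\setminus B$. We can therefore fix $c>0$ such that $g$ is convex on $B$ and $g\ge f(x)$ outside $B$.

For $r<1/c$ we have $F=g+\lambda\|\cdot-x\|^2$ with $\lambda:=\frac12(\frac1r-c)>0$. Let $p$ minimize the proper lower semicontinuous convex function $F|_B$. Then $F(p)$ is finite and $F(p)\le F(x)=f(x)$. If $w\in B$, then

$$F(p)\le F\Big(\frac{p+w}2\Big)\le\frac{F(p)+F(w)}2-\frac\lambda4\|w-p\|^2 .$$

If $w\notin B$, then $\|w-p\|\le2\|w-x\|$, so that

$$F(w)\ge f(x)+\lambda\|w-x\|^2\ge F(p)+\frac\lambda4\|w-p\|^2 .$$

In both cases (2) holds with $\mu:=\lambda/4$. □

*Proof of Proposition 1.* Take $r,\mu,p$ as in Lemma 1. By (2), $p$ is the unique minimizer of $F$. With $v:=(x-p)/r$, set

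$$q_t:=\tfrac12\Delta_t^2f_{p,v},\qquad Q_t:=\tfrac12\Delta_t^2(e_rf)_{x,v},\qquad R_t(u,z):=q_t(z)+\frac1{2r}\|u-z\|^2 .$$

Expanding the square $\|rv+t(u-z)\|^2$ gives

$$f(p+tz)+\frac1{2r}\|(x+tu)-(p+tz)\|^2=F(p)+t\langle v\mid u\rangle+t^2R_t(u,z).\tag{3}$$

Taking the infimum over $z$ in (3), we get

$$Q_t(u)=\inf_{z\in X}R_t(u,z).\tag{4}$$

Taking $u=0$ in (3) and using (2), we get $R_t(0,z)\ge\mu\|z\|^2$. Since $\|u-z\|^2\ge\|z\|^2-2\|u\|\|z\|$, it follows that for all $t>0$ and $u,z\in X$,

$$R_t(u,z)\ge\mu\|z\|^2-\frac1r\|u\|\,\|z\|.\tag{5}$$

(a) The inequality $R_1(0,z)\ge0$ reads $f(p+z)\ge f(p)+\langle v\mid z\rangle-\frac1{2r}\|z\|^2$. Thus $v$ is a proximal subgradient of $f$ at $p$.

(b) Bound (4) from below by minimizing the right side of (5), and from above by choosing $z=0$. For $t=1$ this gives

$$-\frac{\|u\|^2}{4\mu r^2}\le(e_rf)(x+u)-(e_rf)(x)-\langle v\mid u\rangle\le\frac{\|u\|^2}{2r},$$

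which proves (b).

(c) Let $L$ be the left side of (1), and let $q:=\frac12f''(p,v,\cdot)$.

Given $z\in X$, $t_n\to0_+$ and $z_n\rightharpoonup z$, put $u_n:=z_n+u-z$. Then $u_n\rightharpoonup u$, and (4) yields

$$L\le\liminf_nQ_{t_n}(u_n)\le\liminf_nq_{t_n}(z_n)+\frac1{2r}\|u-z\|^2 .$$

Taking the infimum over the sequences and then over $z$, we obtain $L\le(e_rq)(u)$.

Conversely, let $\gamma>L$ be a real number. By the definition of $L$ and by (4), there are $t_n\to0_+$, $u_n\rightharpoonup u$ and $z_n\in X$ with $R_{t_n}(u_n,z_n)<\gamma$ for all $n$. Since $(u_n)$ is bounded, (5) shows that $(z_n)$ is bounded. Passing to a subsequence, we may assume $z_n\rightharpoonup z$. Then

$$q(z)\le\liminf_nq_{t_n}(z_n)\le\gamma-\frac1{2r}\liminf_n\|u_n-z_n\|^2\le\gamma-\frac1{2r}\|u-z\|^2 .$$

Hence $(e_rq)(u)\le\gamma$. As $\gamma>L$ is arbitrary, (1) follows. □

## 4 Regularization at a Proximal Subgradient

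Since the preceding proof uses nothing about $f$ except (2), it also applies without convexity or semicontinuity, provided a quadratic minorant touches $f$ at the point considered.

**Proposition 2.** *Let $f:X\to\overline{\mathbb R}$ be finite at $p$, and let $v\in X$ and $c>0$ satisfy*

$$\forall w\in X\qquad f(w)\ge f(p)+\langle v\mid w-p\rangle-\frac c2\|w-p\|^2 .$$

*Then, for every $r\in\,]0,1/c[$, assertions (a)–(c) of Proposition 1 hold at $x:=p+rv$, with these $p$ and $v$.*

*Proof.* We have

$$F(w)-F(p)=f(w)-f(p)-\langle v\mid w-p\rangle+\frac1{2r}\|w-p\|^2 ,$$

so (2) holds with $\mu:=\frac12(\frac1r-c)$. □

The case in which $X=\mathbb R^n$, $v=0$ and $f+\frac c2\|\cdot\|^2$ is convex is the setting of [5, Proposition 5.4]. The range of $r$ cannot be enlarged: for $f:=-\frac c2\|\cdot\|^2$ and $r=1/c$, the envelope equals $-\infty$ at every nonzero point.

## 5 Conclusion

In Proposition 1, paraconvexity and quadratic minorization serve only to produce a proximal point with quadratic growth. The resulting estimate (5) is then read in two ways. As a lower bound on values, it makes the envelope differentiable. As a bound on approximate minimizers, it provides the weak cluster point needed for the second-order formula.
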